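# Near-Optimal Deterministic Complexity of Sums of Globally Monotone $(L_0,L_1)$-Lipschitz Operators, With and Without Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(L_0,L_1)$-Lipschitz condition lets the local Lipschitz constant of an operator grow with its norm. For one monotone operator without constraints, $L_1$ is known to contribute only an additive, accuracy-independent cost. We show that this fails once a second operator or a linear constraint is present, and we determine the resulting complexity up to a logarithmic factor.

We consider averages of operators that are monotone and $(L_0,L_1)$-Lipschitz on the whole space, subject to any closed convex constraint. Let $R\ge 1/L_1$ bound the initial distance to a solution, let $\sigma$ bound the mean norm of the operators at that solution, and put $L_*=L_0+L_1\sigma$. A moving-anchor extragradient method with backtracking reaches residual $\varepsilon$ in
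$$O\big(L_1R\cdot L_*R/\varepsilon+(L_1R)^2\big)$$
evaluations, which may be made outside the feasible set. It uses no problem constants, and its initial step size enters only through an additive term. Conversely, in high dimension and for $\varepsilon\le L_*/(8L_1)$, every deterministic method needs this many evaluations up to a factor $\log^2(2L_1R)$. For $\sigma=0$, the lower bound already holds for one operator on a hyperplane, and for one operator plus a planar rotation. Both bounds extend to $\alpha$-symmetric operators. For strongly monotone sums, a second method converges linearly at a rate governed by $L_*/\mu$, apart from $O((L_1R)^2)$ iterations.

## 1 Introduction

Min-max problems and multiplayer games are often assembled from several parts, such as the losses of different clients, bilinear couplings and constraints. They lead to the variational inequality (VI)
$$\text{Find } x_*\in U \text{ such that } 0\in F(x_*)+N_U(x_*),\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{1}$$
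Here $U\subseteq\mathbb R^d$ is closed and convex, with normal cone $N_U$ and Euclidean projection $\Pi_U$. We measure the accuracy of $x\in U$ by
$$\operatorname{res}(x)=\operatorname{dist}\big(0,F(x)+N_U(x)\big).$$
For $U=\mathbb R^d$, problem (1) is root-finding and $\operatorname{res}(x)=\|F(x)\|$.

The standard method for (1) is the extragradient (EG) method [Korpelevich, 1976]:
$$\hat x_k=\Pi_U(x_k-\gamma_kF(x_k)),\qquad x_{k+1}=\Pi_U(x_k-\gamma_kF(\hat x_k)). \tag{2}$$
For monotone $L$-Lipschitz operators and initial distance $R$, its anchored variants attain the optimal complexity $O(LR/\varepsilon)$ [Yoon and Ryu, 2021; Cai et al., 2024].

**Beyond the $L$-Lipschitz assumption.** Zhang et al. [2020] and Chen et al. [2023] allowed the smoothness of a function to depend on its gradient norm. Vankov et al. [2024] formulated the corresponding condition for operators. We impose it on each summand.

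> **Assumption 1.1.** Each $F_i:\mathbb R^d\to\mathbb R^d$ is continuous, monotone and $\alpha$-symmetric $(L_0,L_1)$-Lipschitz, with $\alpha\in(0,1]$ and $L_0,L_1\ge0$. That is, for all $x,y\in\mathbb R^d$, we have $\langle F_i(x)-F_i(y),x-y\rangle\ge0$ and
> $$\|F_i(x)-F_i(y)\|\le\Big(L_0+L_1\max_{z\in[x,y]}\|F_i(z)\|^\alpha\Big)\|x-y\|. \tag{3}$$

For $n=1$, $U=\mathbb R^d$ and $\alpha=1$, Choudhury and Loizou [2025] proved that EG needs $O(1+(L_0R/\varepsilon)^2+(L_1R)^2)$ evaluations. Tyurin et al. [2026] improved this bound, and Rudomanov et al. [2026b] showed that the optimal complexity is $L_0R/\varepsilon+(L_1R)^{6/5}$, up to logarithms. In each case $L_1$ is absent from the accuracy-dependent term, because a small residual implies a local Lipschitz constant of order $L_0$.

**Sums and constraints.** That implication fails for (1). Large summands can cancel each other, and a large operator can be canceled by a normal vector.

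Both difficulties appear in Choudhury and Loizou [2025]. They leave constraints open, and their Example 5 accommodates a bilinear coupling by multiplying its norm by $1+2L_1R$. Greenberg and Loizou [2026] treat constraints, but their leading term contains $L_1Re^{L_1R}$, and they leave the removal of the exponential as an open problem. Rudomanov et al. [2026b] show that a uniform constrained bound needs an additional parameter, such as $\|F(x_*)\|$. We use the following one.

> **Assumption 1.2.** The initial point $x_0$ lies in $U$. Some solution $x_*$ of (1) satisfies $\|x_0-x_*\|\le R$ and $\frac1n\sum_i\|F_i(x_*)\|\le\sigma$, where $R>0$ and $L_0+L_1\sigma^\alpha>0$.

Throughout, we write
$$L_*=L_0+L_1\sigma^\alpha,\qquad \chi=\max\{1,\;L_1L_*^{\alpha-1}R^\alpha\},\qquad D=\chi^{1/\alpha}.$$
The number $L_*$ bounds the local Lipschitz constant at $x_*$. For $\alpha=1$, we have $\chi=D=\max\{1,L_1R\}$.

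*Which constant replaces $L$ in the optimal rate $LR/\varepsilon$?* The unconstrained theory suggests $L_*$, while the existing constrained bound is exponentially larger. We show that the answer for deterministic methods is $\chi L_*$, up to a logarithmic factor.

### 1.1 Main Contributions

All results are under Assumptions 1.1 and 1.2.

- **A lower bound in which $L_1$ multiplies $1/\varepsilon$.** For $\varepsilon\le L_*R/(8\chi)$, deterministic methods need order $\chi L_*R/(\varepsilon\log^2(2\chi))$ queries in high dimension (Theorem 4.1). This remains true when all summands have a common root.

- **A nearly matching upper bound.** A backtracking method attains the leading term $\chi L_*R/\varepsilon$ for every $n$ and $U$ (Theorem 3.2). It needs neither the decomposition of $F$ nor any of $\alpha,L_0,L_1,\sigma,R$. This answers the question of Greenberg and Loizou [2026] for operators that satisfy the assumptions, and can be evaluated, on the whole space.

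- **No such factor under strong monotonicity.** For $\alpha=1$, a method that knows $L_1$ and $L_*$ and evaluates the summands separately needs $O((L_1R)^2+(L_*/\mu)\log(R^2/\varepsilon))$ iterations to reach squared distance $\varepsilon$ (Theorem 3.1).

**Table 1.** Evaluations for monotone problems with $\alpha=1$ and $D=L_1R\ge1$.

| Setup | Reference | Complexity |
|---|---|---|
| $n=1$, unconstrained | Choudhury and Loizou [2025] | $O((L_0R/\varepsilon)^2+D^2)$ |
| $n=1$, unconstrained | Rudomanov et al. [2026b] | $\widetilde\Theta(L_0R/\varepsilon+D^{6/5})$ |
| $n=1$, constrained | Greenberg and Loizou [2026]$^{(1)}$ | $O(De^{D}L_*R/\varepsilon)$ |
| Any $n$, any $U$ | **Theorem 3.2**$^{(2)}$ | $O(DL_*R/\varepsilon+D^2)$ |
| $n=2$ unconstrained, or $n=1$ on a subspace | **Theorem 4.1**$^{(3)}$ | $\Omega(DL_*R/(\varepsilon\log^2(2D)))$ |

(1) For restricted gap at most $\varepsilon R$. Their assumptions are needed only on $U$. (2) With initial step size $1/L_*$. (3) For deterministic methods and $\varepsilon\le L_*/(8L_1)$.

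## 2 On Sums of $\alpha$-Symmetric $(L_0,L_1)$-Lipschitz Operators

We first show that condition (3) can be lost under addition. We then give the estimate that replaces it.

### 2.1 An Example

Let $h:\mathbb R\to\mathbb R$ be smooth and bounded, with $h(0)=0$ and $0\le h'(t)\le1+|t|$. Choose $h$ so that the upper bound is attained at every integer, for instance by taking $h'$ to be a sum of narrow bumps. Set
$$F_1(t,y)=(h(t)+y,\,-t),\qquad F_2(t,y)=(-y,\,t).$$
Both operators are monotone, vanish at the origin and satisfy (3) with $(\alpha,L_0,L_1)=(1,2,1)$. Their sum $(h(t),0)$ is bounded and has an unbounded Jacobian. Hence it does not satisfy (3) for any constants.

### 2.2 A Local Lipschitz Bound for the Sum

Define
$$g(x)=\langle F(x)-F(x_*),\,x-x_*\rangle .$$
Every summand contributes a nonnegative amount to $g$, so no cancellation can occur in it.

> **Theorem 2.1.** Suppose Assumptions 1.1 and 1.2 hold, and let $r=R/D$. If $\|x-x_*\|\le8R$, then $F$ is Lipschitz on the ball $B(x,r)$ with constant
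> $$300\big(\chi L_*+g(x)/r^2\big).$$

Thus the local Lipschitz constant can greatly exceed $\chi L_*$ only where $g$ is large. At such points, even a small step size gives substantial progress toward $x_*$.

## 3 Convergence Analysis

We treat strongly monotone problems first and then monotone problems. The proofs are in Appendix C.

### 3.1 Convergence Guarantees for Strongly Monotone Operators

Let $\alpha=1$ and $L_1>0$, and put $M(x)=\frac1n\sum_i\|F_i(x)\|$. If $L_1M(x_k)\le5L_*$, take the EG step (2) with $\gamma_k=1/(20L_*)$. Otherwise, let every summand extrapolate in its own direction:
$$y_i=x_k-\frac{F_i(x_k)}{4L_1\|F_i(x_k)\|},\qquad u=\frac1n\sum_iF_i(y_i),\qquad x_{k+1}=\Pi_U\Big(x_k-\frac{u}{14L_1\|u\|}\Big). \tag{4}$$
We set $y_i=x_k$ when $F_i(x_k)=0$.

> **Theorem 3.1.** Suppose Assumptions 1.1 and 1.2 hold with $\alpha=1$ and $L_1>0$, and $F$ is $\mu$-strongly monotone on $\mathbb R^d$. Then the method above is well defined. For $0<\varepsilon\le R^2$, it satisfies $\|x_K-x_*\|^2\le\varepsilon$ whenever
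> $$K\ge196(L_1R)^2+\frac{20L_*}{\mu}\ln\frac{R^2}{\varepsilon}.$$

The accuracy-dependent term involves only the Lipschitz bound at the solution. Regularization does not transfer this guarantee to monotone problems, because it moves the solution to a point where $M$ may be much larger than $\sigma$.

### 3.2 Convergence Guarantees for Monotone Operators

We use a projected, backtracking form of the moving-anchor extragradient method [Alcala et al., 2023; Sun et al., 2026].

> **Algorithm 1.** Choose $\bar\gamma>0$. Set $u_0=x_0$, $p_0=F(x_0)$, $A_0=0$ and $\gamma_{-1}=\bar\gamma/2$. For $k=0,1,\dots$, while $\|p_k\|>\varepsilon$:
>
> 1. Set $\gamma=2\gamma_{k-1}$.
> 2. Compute $\beta=\gamma/(A_k+\gamma)$ and
> $$v=x_k+\beta(u_k-x_k),\qquad \hat x=v-\beta A_kp_k,\qquad x^+=\Pi_U(v-\gamma F(\hat x)).$$
> 3. If $2\gamma\|F(x^+)-F(\hat x)\|>\|x^+-\hat x\|$, halve $\gamma$ and return to step 2.
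> 4. Set $\gamma_k=\gamma$, $x_{k+1}=x^+$, $A_{k+1}=A_k+\gamma/2$ and
> $$p_{k+1}=F(x^+)-F(\hat x)+\frac{v-x^+}{\gamma},\qquad u_{k+1}=u_k-\frac\gamma4p_{k+1}.$$

The projection gives $p_k\in F(x_k)+N_U(x_k)$, so $\operatorname{res}(x_k)\le\|p_k\|$.

> **Theorem 3.2.** Suppose Assumptions 1.1 and 1.2 hold. For all $\varepsilon,\bar\gamma>0$, Algorithm 1 stops at a point $x_k\in U$ with $\operatorname{res}(x_k)\le\varepsilon$ and $\|x_k-x_*\|\le8R$. The number of evaluations of $F$ and projections, including rejected trials, is at most
> $$C\Big(\frac{\chi L_*R}{\varepsilon}+D^2+D\,|\ln(\bar\gamma L_*)|\Big),$$
> where $C$ is an absolute constant.

The bound is independent of $n$, $d$ and $U$. It also controls the restricted gap, since $\langle F(y),x_k-y\rangle\le\varepsilon\|x_k-y\|$ for all $y\in U$.

The moving anchor guarantees $\sum_k\gamma_kg(x_{k+1})\le2R^2$. Together with Theorem 2.1, this limits the total cost of passing through regions with large Lipschitz constants.

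## 4 Lower Bound

We consider deterministic methods that know $U$ and all the constants. A query at any point of $\mathbb R^d$ returns the values of all summands there. Projections and other computations are free, and the output may be any point of $U$.

> **Theorem 4.1.** Fix $\alpha\in(0,1]$, $L_0,L_1,\sigma\ge0$ and $R>0$ with $L_*>0$. Let $0<\varepsilon\le L_*R/(8\chi)$ and
> $$J=\lceil\log_2(2\chi)\rceil,\qquad m=\Big\lfloor\frac{\chi L_*R}{115200\,J^2\,\varepsilon}\Big\rfloor .$$
> In dimension $(J+1)m+3$, every deterministic method making at most $m-2$ queries returns a point with residual greater than $\varepsilon$ on some instance satisfying Assumptions 1.1 and 1.2. This holds separately in each of the following settings:
>
> (a) $n=2$, $U=\mathbb R^d$, and $F_2$ is a known affine map whose linear part is skew-symmetric of rank two;
>
> (b) $n=1$, and $U$ is a known subspace of codimension two, or a hyperplane if $\sigma=0$.

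The hard operator contains $J$ hidden chains of coordinates, each twice as stiff as the preceding one. A known coordinate $t$ controls which chains can be explored. The solution has $t=0$, but until the last coordinates are discovered, the operator pushes $t$ upward. That force becomes small only after the stiffest chain is active, and this chain then leaves a large residual.

A rotation makes $\|F_1\|$ grow with $|t|$, so (3) permits the increasing stiffness. The second summand, or the constraint, removes this rotation from the residual.

> **Corollary 4.2.** Let $T(\varepsilon)$ be the smallest number of queries with which a deterministic method reaches residual $\varepsilon$ on all instances of Assumptions 1.1 and 1.2, in all dimensions. For $0<\varepsilon\le\chi L_*R/(8D^2)$,
> $$\frac{c}{\log^2(2\chi)}\cdot\frac{\chi L_*R}{\varepsilon}-2\;\le\;T(\varepsilon)\;\le\;C\,\frac{\chi L_*R}{\varepsilon},$$
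> with absolute constants $c,C>0$.

This follows from Theorem 4.1, since $D\ge\chi$, and from Theorem 3.2 with $\bar\gamma=1/L_*$.

For example, take $\alpha=1$, $\sigma=0$, $L_1R\ge1$ and $\varepsilon=L_0/(8L_1)$. One unconstrained operator then needs $O((L_1R)^{6/5})$ queries [Rudomanov et al., 2026b]. Restricting the problem to a hyperplane through a root raises the worst-case cost to $(L_1R)^2$, up to logarithms.

## 5 Conclusion

For sums and constrained problems built from globally monotone $(L_0,L_1)$-Lipschitz operators, the effective Lipschitz constant is $\chi L_*$, up to a logarithmic factor. Exponential dependence on the initial distance is unnecessary, but no deterministic method can confine the effect of $L_1$ to an additive term.

The factor $\log^2(2\chi)$ between our bounds remains open. Our lower bound does not cover randomized methods, and its hard operator is not claimed to come from a convex-concave function. Our upper bounds use the assumptions outside $U$, so they do not cover operators defined only on $U$.

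# Supplementary Material

Appendix A discusses related work and the origin of the techniques. Appendix B proves Theorem 2.1, Appendix C proves the convergence guarantees, and Appendix D proves the lower bound.

## A Further Related Work

**Sums and adaptive methods.** Rudomanov et al. [2026a] study sums of convex $(L_0,L_1)$-smooth functions. Zhou [2026] studies finite-sum monotone inclusions under a global mean-square Lipschitz condition. We count evaluations of the full sum and do not address variance reduction. Adaptive EG methods under generalized Lipschitz conditions appear in Yoon et al. [2026], Chu et al. [2026] and Greenberg and Loizou [2026].

**Techniques.** Algorithm 1 combines the fast extragradient step of Lee and Kim [2021], in the projected form of Cai et al. [2024], with a moving anchor. Its invariant in Lemma C.1 is of the type used by Sun et al. [2026] and Rudomanov et al. [2026b]. The separate extrapolation points in (4) resemble projective splitting [Johnstone and Eckstein, 2022].

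We take two further ideas from Rudomanov et al. [2026b]. One is to test monotonicity at a point shifted from the solution in the direction of the operator. The other is to define a hard operator implicitly, using nonnegative variables and a nonsymmetric monotone matrix that reveals coordinates in order. The new ingredients are the estimate for sums in Theorem 2.1, its use in counting steps, and the coupling of chains of increasing stiffness in Appendix D.

## B Technical Lemmas

Let $r=R/D$. Replace $F_i(x)$ by $F_i(rx)/(L_*r)$, and divide $U$, $x_0$ and $x_*$ by $r$. The rescaled problem has
$$L_*=1,\qquad L_1\le1,\qquad R=D, \tag{5}$$
where $\chi$ and $D$ keep their original values. The ratio $L_*R/\varepsilon$ is unchanged. Algorithm 1 commutes with this rescaling when its step sizes are multiplied by the original $L_*$. We assume (5) here and in Appendix C.2.

Define
$$H_i(x)=F_i(x)-F_i(x_*),\qquad \ell_i=L_0+L_1\|F_i(x_*)\|^\alpha,$$
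$$\phi_i(x)=1+\ell_i+\|H_i(x)\|,\qquad S(x)=\frac1n\sum_i\phi_i(x).$$
Jensen's inequality gives $\frac1n\sum_i\ell_i\le1$, so $S(x_*)\le2$.

> **Lemma B.1.** For all $x,y\in\mathbb R^d$ and $\varrho>0$:
>
> (a) $S(y)\le e^{\|x-y\|}S(x)$;
>
> (b) $F$ is $(1+e^\varrho S(x)^\alpha)$-Lipschitz on $B(x,\varrho)$;
>
> (c) $S(x)\le g(x)+8(1+\|x-x_*\|)$.

*Proof.* By subadditivity of $s\mapsto s^\alpha$ and (5),
$$L_0+L_1\|F_i\|^\alpha\le\ell_i+\|H_i\|^\alpha\le\phi_i .$$
Hence (3) gives $|\phi_i(x)-\phi_i(y)|\le\|x-y\|\max_{[x,y]}\phi_i$. Along any unit-speed line, $\phi_i$ is therefore locally Lipschitz, with $|(\ln\phi_i)'|\le1$ almost everywhere. It follows that $\phi_i(y)\le e^{\|x-y\|}\phi_i(x)$, which proves (a).

On $B(x,\varrho)$, the operator $F_i$ has Lipschitz constant at most $\ell_i+(e^\varrho\phi_i(x))^\alpha$. Averaging and applying Jensen's inequality proves (b).

For (c), suppose $H_i(x)\ne0$ and put $y_i=x_*+H_i(x)/\|H_i(x)\|$. Monotonicity gives
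$$\langle H_i(x),x-x_*\rangle-\|H_i(x)\|=\langle H_i(x),x-y_i\rangle\ge\langle H_i(y_i),x-y_i\rangle .$$
Since $\|H_i(y_i)\|\le e\,\phi_i(x_*)$, we obtain
$$\|H_i(x)\|\le\langle H_i(x),x-x_*\rangle+e\,\phi_i(x_*)(1+\|x-x_*\|).$$
This also holds when $H_i(x)=0$. Average over $i$ and use $2+2e\le8$. ∎

### Proof of Theorem 2.1

We have $S\ge1$, so Lemma B.1(b) bounds the Lipschitz constant on $B(x,1)$ by $4S(x)^\alpha$. If $\|x-x_*\|\le8D$, part (c) gives $S(x)\le g(x)+72D$. Therefore
$$4S(x)^\alpha\le4\big(1+g(x)+72\chi\big)\le300(\chi+g(x)).$$
Undoing the rescaling proves the theorem. ∎

## C Convergence Analysis

### C.1 Proof of Theorem 3.1

Rescale as in Appendix B, now with $r=1/L_1$. Then $L_1=1$ and $L_0+\sigma=1$. We use Proposition 3.1 of Choudhury and Loizou [2025]: condition (3) with $\alpha=1$ implies
$$\|F_i(y)-F_i(x)\|\le(L_0+L_1\|F_i(x)\|)\,e^{L_1\|x-y\|}\|x-y\|. \tag{6}$$
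Taking $x=x_*$, averaging and letting $y\to x_*$ shows that $\mu\le1$. Write $x=x_k$ and $M=M(x)$.

**Steps with $M>5$.** Since $\frac14e^{1/4}\le\frac13$, inequality (6) gives
$$\|F_i(y_i)-F_i(x)\|\le\tfrac13(1+\|F_i(x)\|).$$
In particular, $\|u\|\le(4M+1)/3$. Monotonicity of each $F_i$ between $y_i$ and $x_*$ yields
$$\langle u,x-x_*\rangle\ge\frac1n\sum_i\langle F_i(y_i)-F_i(x_*),x-y_i\rangle+\langle F(x_*),x-x_*\rangle .$$
The last term is nonnegative because $x\in U$. Hence
$$\langle u,x-x_*\rangle\ge\frac14\Big(M-\frac{1+M}3-1\Big)=\frac{M-2}6\ge\frac{\|u\|}{14}.$$
Since $M>2$, this also shows $u\ne0$. Step (4) therefore decreases $\|x-x_*\|^2$ by at least $1/196$.

**Steps with $M\le5$.** Here $\gamma=1/20$ and $\|\hat x-x\|\le1/4$. By (6), $\gamma\|F(\hat x)-F(x)\|\le\frac12\|\hat x-x\|$. The two projection inequalities for (2) give
$$\begin{aligned}\|x_{k+1}-x_*\|^2\le{}&\|x-x_*\|^2-\|x-\hat x\|^2-\|x_{k+1}-\hat x\|^2\\&+2\gamma\langle F(x)-F(\hat x),x_{k+1}-\hat x\rangle-2\gamma\langle F(\hat x),\hat x-x_*\rangle\\ \le{}&\|x-x_*\|^2-\tfrac34\|x-\hat x\|^2-2\gamma\mu\|\hat x-x_*\|^2\\ \le{}&(1-\gamma\mu)\|x-x_*\|^2 .\end{aligned}$$
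The last step uses $2\gamma\mu\le3/4$.

Neither kind of step increases the distance to $x_*$. In the original units, there are at most $196(L_1R)^2$ steps of the first kind. Every other step multiplies the squared distance by at most $1-\mu/(20L_*)$. ∎

### C.2 Proof of Theorem 3.2

Since $p_k-F(x_k)\in N_U(x_k)$ and $x_*$ solves (1),
$$\langle p_k,x_k-x_*\rangle\ge g(x_k)\ge0. \tag{7}$$

> **Lemma C.1.** Every iterate of Algorithm 1 satisfies
> $$\langle u_k-x_k,p_k\rangle\ge\tfrac12A_k\|p_k\|^2, \tag{8}$$
> $$\|u_k-x_*\|^2+\tfrac12\sum_{j=1}^{k}\gamma_{j-1}g(x_j)\le D^2, \tag{9}$$
> $$A_k\|p_k\|\le2D,\qquad\|u_k-x_k\|\le\tfrac{13}2D. \tag{10}$$
> In particular, $\|x_k-x_*\|\le8D$.

*Proof.* The claims hold for $k=0$. Assume they hold at step $k$, omit that index, and mark the next iterate by $+$. Put
$$z=u-x,\qquad T=A+\gamma,\qquad q=\frac{v-x^+}\gamma,\qquad\tilde p=(1-\beta)p .$$
Then $\hat x-x^+=\gamma(q-\tilde p)$, so the acceptance test reads
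$$\|p^+-q\|\le\tfrac12\|q-\tilde p\|. \tag{11}$$
Since $x^+-x=\beta(z-Tq)$, monotonicity of $F+N_U$ gives $\langle p^+-p,z-Tq\rangle\ge0$. Also, $u-x^+=(1-\beta)z+\gamma q$ and $A=(1-\beta)T$. Using (8) and (11), we get
$$\begin{aligned}\langle u-x^+,p^+\rangle&\ge(1-\beta)\langle z,p\rangle+A\langle q,p^+-p\rangle+\gamma\langle q,p^+\rangle\\&\ge T\big(\tfrac12\|\tilde p\|^2+\langle q,p^+-\tilde p\rangle\big)\\&=\tfrac T2\big(\|p^+\|^2+\|q-\tilde p\|^2-\|q-p^+\|^2\big)\\&\ge\tfrac T2\|p^+\|^2 .\end{aligned}$$
Subtracting $\frac\gamma4\|p^+\|^2$ proves (8) at the next step. The same display, with (7) and (9), gives
$$\tfrac T2\|p^+\|^2\le\langle u-x_*,p^+\rangle\le D\|p^+\| .$$
Thus $A^+\|p^+\|\le T\|p^+\|\le2D$.

Next, $u=u^++\frac\gamma4p^+$. By (7) and (8) at the new iterate,
$$\|u-x_*\|^2\ge\|u^+-x_*\|^2+\tfrac\gamma2\langle p^+,u^+-x_*\rangle\ge\|u^+-x_*\|^2+\tfrac\gamma2g(x^+).$$
This proves (9).

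Finally, $T\|\tilde p\|=A\|p\|\le2D$, so (11) gives $\|q\|\le2\|p^+\|+\|\tilde p\|\le6D/T$. Therefore
$$\|u^+-x^+\|\le(1-\beta)\|z\|+\gamma\|q\|+\tfrac\gamma4\|p^+\|\le\tfrac{13}2D .$$
This completes the induction. ∎

> **Lemma C.2.** At iteration $0$, every trial step $\gamma\le e^{-D}/12$ is accepted. At iteration $k\ge1$, every trial step $\gamma\le1/\omega_k$ is accepted, where
> $$\omega_k=600\big(\chi+g(x_k)\big)+13D/A_k .$$

*Proof.* At iteration $0$, we have $v=\hat x=x_0$. Since $x_*=\Pi_U(x_*-\gamma F(x_*))$, Lemma B.1(a) gives
$$\|x^+-x_*\|\le D+\gamma S(x_0)\le D+2\gamma e^D\le D+1 .$$
By Lemma B.1(b), the Lipschitz constant on $B(x_*,D+1)$ is at most $1+2e^{D+1}\le6e^D$. Hence the trial is accepted.

Let $k\ge1$, and use the notation of Lemma C.1. By Theorem 2.1, $F$ is $1/(2\gamma)$-Lipschitz on $B(x,1)$. It suffices to show that both trial points lie in this ball.

We have $\beta\le\gamma/A\le1/(13D)$, and (8) implies $\|z-Ap\|\le\|z\|$. Hence
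$$\|\hat x-x\|=\beta\|z-Ap\|\le\tfrac12 .$$
Because $x=\Pi_U(x+\gamma(p-F(x)))$, nonexpansiveness of the projection gives
$$\|x^+-x\|\le\beta\|z\|+\gamma\|p\|+\gamma\|F(\hat x)-F(x)\|\le\tfrac12+\tfrac2{13}+\tfrac14<1 .$$
Thus the trial is accepted. ∎

**Counting the trials.** Lemma C.2 shows that every backtracking loop ends. Let $\kappa_k$ be the number of rejections at iteration $k$. The first part of that lemma gives
$$\gamma_0\ge\min\{\bar\gamma,e^{-D}/24\},\qquad\kappa_0=O(D+|\ln\bar\gamma|).$$
This proves the theorem if the method stops at $x_0$ or $x_1$.

Otherwise, let $K\ge1$ be any index at which the method has not yet stopped. Then $\|p_K\|>\varepsilon$, so (10) gives $A_K\le2D/\varepsilon$. Since $A_1=\gamma_0/2$,
$$\Lambda:=\ln(A_K/A_1)=O\big(D+1/\varepsilon+|\ln\bar\gamma|\big).$$

For $k\ge1$, we have $\gamma_k=2^{1-\kappa_k}\gamma_{k-1}$. If $\kappa_k\ge1$, the trial $2\gamma_k$ was rejected, so $2\gamma_k\omega_k>1$. Hence $2\kappa_k\le2^{\kappa_k}<4\gamma_{k-1}\omega_k$. In all cases, $\kappa_k\le2\gamma_{k-1}\omega_k$.

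The identity $\gamma_{k-1}=2(A_k-A_{k-1})$ and (9) give
$$\sum_{k=1}^K\gamma_{k-1}=2A_K,\qquad\sum_{k=1}^K\gamma_{k-1}g(x_k)\le2D^2,\qquad\sum_{k=1}^K\frac{\gamma_{k-1}}{A_k}\le2+2\Lambda .$$
Consequently,
$$\sum_{k=0}^K\kappa_k=O\big(\chi D/\varepsilon+D^2+D|\ln\bar\gamma|\big).$$
The number of iterations obeys the same bound, because
$$K-1=\sum_{k=1}^{K-1}\kappa_k+\log_2\frac{\gamma_{K-1}}{\gamma_0}\le\sum_{k=1}^{K-1}\kappa_k+\frac{\Lambda}{\ln2}.$$
Each trial uses two evaluations and one projection. Undoing the rescaling completes the proof. ∎

## D Proof of the Lower Bound

We may assume $m\ge2$. Set
$$b=\frac{L_*R}\chi,\qquad\varrho=\frac{30R}\chi,\qquad\delta=\frac{4\varepsilon}b\le\frac12,\qquad h=\sqrt{\frac{8\delta}J},\qquad\nu=\frac8h .$$
The definitions of $J$ and $m$ give
$$2\chi\le2^J<4\chi,\qquad4J^3h^2m=32J^2\delta m\le\frac{\chi^2}{900}. \tag{12}$$

### D.1 The Basic Operator

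Index the coordinates of $\mathbb R^{Jm}$ by a chain $j\in\{1,\dots,J\}$ and a position $i\in\{1,\dots,m\}$. Put
$$\beta_j=2^{3-j},\qquad a_j=(2J+1-j)h\qquad(1\le j\le J+1).$$
Let $a\in\mathbb R^{Jm}$ have entries $a_{j,i}=a_j$. By (12), $\|a\|\le\chi/30$. Define
$$E_j(v)=\sum_iv_{j,i},\qquad E(v)=\sum_jE_j(v),\qquad(Bv)_{j,i}=\beta_j\Big(\tfrac12v_{j,i}+\sum_{l<i}v_{j,l}\Big).$$
The matrix $B$ is monotone, since $\langle Bv,v\rangle=\frac12\sum_j\beta_jE_j(v)^2$.

For $s>0$, consider the jointly convex function
$$W(v,s,t)=\frac{\|v\|^2}{2s}+\frac{\|v\|^2}{2^{J+1}}+\frac12(1+t-s)^2+\frac12\big(t-\nu E(v)\big)^2 .$$
Given $(x,t)\in\mathbb R^{Jm}\times\mathbb R$, let $(v,s)$ solve the VI on $\mathbb R_+^{Jm}\times[1,\infty)$ with operator
$$(v,s)\mapsto\big(x-a+Bv+\nabla_vW,\ \partial_sW\big). \tag{13}$$
This operator is continuous and strongly monotone on a nonempty closed convex set, so the solution exists and is unique [Facchinei and Pang, 2003, Theorem 2.3.3]. Define
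$$G(x,t)=(-v,\tau),\qquad\tau=\partial_tW=\tau_1+\tau_2,\qquad\tau_1=1+t-s,\qquad\tau_2=t-\nu E(v).$$
At $(x,t)=(a,0)$, the solution is $(v,s)=(0,1)$. Hence $G(a,0)=0$.

Write $w=v/s$. The optimality condition in $s$ is
$$s-1-t\ge\tfrac12\|w\|^2,\quad\text{with equality if }s>1. \tag{14}$$
With $c=1/s+2^{-J}$ and $\theta=-\nu\tau_2$, the conditions in $v$ are
$$\Big(c+\frac{\beta_j}2\Big)v_{j,i}=\Big(a_j-\theta-x_{j,i}-\beta_j\sum_{l<i}v_{j,l}\Big)_+. \tag{15}$$

### D.2 Monotonicity and Lipschitz Bounds

For a map $P$, let
$$\operatorname{lip}P(z)=\limsup_{z'\to z}\frac{\|P(z')-P(z)\|}{\|z'-z\|}.$$

> **Lemma D.1.** The operator $G$ is monotone and $2^J$-Lipschitz. Moreover,
> $$\operatorname{lip}G(x,t)\le12+13|t|+7\|v\| .$$

*Proof.* Take two points $z=(x,t)$ and $z'$. Let $\Delta$ denote the difference of a quantity at these points, and let a bar denote its average. Adding the two variational inequalities for (13) gives
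$$\langle\Delta x+B\Delta v+\Delta\nabla_vW,\Delta v\rangle+\Delta(\partial_sW)\,\Delta s\le0 .$$
Since $B$ is monotone,
$$\mathcal E:=\langle\Delta G,\Delta z\rangle\ge\langle\Delta\nabla W,(\Delta v,\Delta s,\Delta t)\rangle .$$

The gradient of $\|v\|^2/(2s)$ is $(w,-\|w\|^2/2)$, and $\Delta v=\bar s\Delta w+\bar w\Delta s$. This term therefore contributes $\bar s\|\Delta w\|^2$ to the right-hand side. The other terms of $W$ are quadratic, so
$$\mathcal E\ge\bar s\|\Delta w\|^2+2^{-J}\|\Delta v\|^2+(\Delta\tau_1)^2+(\Delta\tau_2)^2\ge2^{-J}\|\Delta G\|^2. \tag{16}$$
Thus $G$ is monotone and $2^J$-Lipschitz. Inequality (16) also shows that $v$, $s$ and $w$ depend continuously on $z$.

For the local bound, use $\Delta s=\Delta t-\Delta\tau_1$ and set $Q=\bar s+(1+\|\bar w\|)^2+1$. Cauchy–Schwarz and (16) give
$$\begin{aligned}\|\Delta G\|&\le\bar s\|\Delta w\|+(1+\|\bar w\|)|\Delta\tau_1|+|\Delta\tau_2|+\|\bar w\||\Delta t|\\&\le\sqrt{Q\mathcal E}+\|\bar w\|\|\Delta z\| .\end{aligned}$$
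Since $\sqrt{Q\mathcal E}\le\frac12\|\Delta G\|+\frac Q2\|\Delta z\|$, we obtain $\|\Delta G\|\le(Q+2\|\bar w\|)\|\Delta z\|$. Letting $z'\to z$ yields
$$\operatorname{lip}G(z)\le s+2+4\|w\|+\|w\|^2\le s+4+3\|w\|^2 .$$

If $s>\max\{1,\|v\|\}$, then $\|w\|<1$ and (14) gives $s\le\frac32+t$. Hence $s\le2+|t|+\|v\|$ in every case. Applying (14) again gives $\|w\|^2\le2(1+2|t|+\|v\|)$. Substituting these two bounds proves the claim. ∎

### D.3 The Chain Property

> **Lemma D.2.** Let $1\le k\le m-1$, and suppose $x_{j,i}=0$ for all $j$ and all $i\ge k$. Then, for every $t\in\mathbb R$:
>
> (a) $v_{j,i}=0$ for all $j$ and all $i>k$;
>
> (b) $\|G(x,t)\|\ge\delta$.

*Proof.* Each of the following two conditions implies (a) for chain $j$.

- If $\theta\ge a_j$, the right-hand side of (15) vanishes for all $i\ge k$.
- If $c\le\beta_j/2$, put $\omega=a_j-\theta-\beta_j\sum_{l<k}v_{j,l}$. Equation (15) at position $k$ gives $\beta_jv_{j,k}\ge\omega_+$. Its right-hand side therefore vanishes for all $i>k$.

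Moreover, if (a) holds for chain $j$, then $v_{j,m}=x_{j,m}=0$, and (15) gives $\beta_jE_j(v)\ge a_j-\theta$. Since $a_j-a_{j+1}=h$,
$$\theta<a_{j+1}\quad\Longrightarrow\quad E_j(v)\ge2^{j-3}h. \tag{17}$$

We prove (a) by induction on $j$. For the first chain, $c\le\frac32\le\beta_1/2$. Suppose (a) holds for some $j<J$. If $\theta\ge a_{j+1}$, it holds for chain $j+1$ by the first condition. Otherwise,
$$\theta/\nu\le2Jh/\nu=2\delta\le1 .$$
Then (14) and (17) give
$$s\ge1+t=1+\nu E(v)-\theta/\nu\ge2^j .$$
Consequently $c\le2^{-j}+2^{-J}\le\beta_{j+1}/2$, and the second condition applies. This proves (a).

For (b), suppose first that $\theta\ge a_{J+1}=Jh$. By (14), $\tau_1\le0$, so
$$\tau\le-\theta/\nu\le-Jh^2/8=-\delta .$$
If $\theta<a_{J+1}$, apply (17) to chain $J$:
$$\|v\|\ge\frac{E_J(v)}{\sqrt m}\ge\frac{2^Jh}{8\sqrt m}\ge\frac{Jh^2}8=\delta .$$
The last inequality uses $Jh\sqrt m\le\chi\le2^J$, which follows from (12). ∎

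### D.4 Proof of Theorem 4.1

**The instances.** Let $V$ be a $(J+1)m\times Jm$ matrix with orthonormal columns $V_{j,i}$. Write points of $\mathbb R^d$ as $(\xi,t,y,\zeta)$, with $\xi\in\mathbb R^{(J+1)m}$, and take the origin as the initial point. With $(-v,\tau)=G(V^\top\xi/\varrho,\,t/\varrho)$, define
$$F_1=\Big(-bVv,\ \ b\tau+\frac b\varrho y,\ \ -\frac b\varrho t,\ \ \sigma\Big),\qquad F_2=\Big(0,\ \ -\frac b\varrho y,\ \ \frac b\varrho t,\ \ -\sigma\Big).$$

For (a), take $F=(F_1+F_2)/2$ and $U=\mathbb R^d$. For (b), take $F=F_1$ and $U=\{y=\zeta=0\}$, or $U=\{y=0\}$ if $\sigma=0$. At a feasible point, the residual equals $\frac b2\|(-v,\tau)\|$ in case (a) and $b\|(-v,\tau)\|$ in case (b).

**The assumptions.** The point $x_*=(\varrho Va,0,0,0)$ solves both problems. It satisfies $\|x_*\|\le R$ and $\|F_i(x_*)\|=\sigma$, so Assumption 1.2 holds.

Both operators are monotone and globally Lipschitz, by Lemma D.1 and skew-symmetry of the added linear terms. To verify (3), it therefore suffices to prove
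$$\operatorname{lip}F_i\le L_0+L_1\|F_i\|^\alpha \tag{18}$$
at every point and then integrate along segments. Since $\|F_i\|\ge\sigma$, the right-hand side of (18) is at least $L_*$. As $b/\varrho=L_*/30$, this proves (18) for $F_2$.

For $F_1$, let $\Gamma=(\|v\|^2+t^2/\varrho^2)^{1/2}$, so that $\|F_1\|\ge b\Gamma$. Lemma D.1 and (12) give
$$\operatorname{lip}F_1\le\frac{L_*}{30}\min\{13+15\Gamma,\ 4\chi+1\}\le L_*\max\{1,\min\{\Gamma,\chi\}\}.$$
If the maximum equals $1$, then (18) follows. Otherwise $\chi>1$, so $\chi=L_1L_*^{\alpha-1}R^\alpha$ and
$$L_*\min\{\Gamma,\chi\}\le L_*\chi^{1-\alpha}\Gamma^\alpha=L_1(b\Gamma)^\alpha\le L_1\|F_1\|^\alpha .$$
Thus Assumption 1.1 holds for every choice of $V$.

**The choice of $V$.** We use a resisting oracle [Nemirovsky and Yudin, 1983]. Add dummy queries if necessary, and regard the method's output as query number $m-1$.

When query $k$ arrives, with first block $\xi_k$, choose orthonormal columns $V_{1,k},\dots,V_{J,k}$ orthogonal to $\xi_1,\dots,\xi_k$ and to all earlier columns. After the last query, choose the columns at position $m$ in the same way. The dimension $(J+1)m$ is large enough for all these choices.

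The vector $V^\top\xi_k$ vanishes at all positions $i\ge k$, so it is determined by columns already chosen. By Lemma D.2(a), the answer to query $k$ involves only columns at positions $i\le k$. Hence every answer can be given when it is requ\-ested, and all answers agree with the final instance.

Lemma D.2(b), applied to the output, shows that its residual is at least $b\delta/2=2\varepsilon$ in both settings. ∎
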